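# A Short Proof That Rényi's Entropy Can Fail as a Contrast for Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pham, Vrins, and Verleysen showed that, for every finite order $r>0$ other than 1, the separation criteria built on Rényi's entropy fail for some generalized Gaussian sources. They also gave explicit ranges of $r$ in which this happens. We give a short, self-contained proof of that theorem, with the same ranges. A tangent-line inequality and one application of dominated convergence replace the Taylor expansions of the output density, and one explicit matrix replaces the Hessian analysis. The argument also yields their two general failure conditions, for sources with finite variances and, when $r<1$, finite moments of order $2/r$. Finally, we show that the density proportional to $\exp(-|s|^{r+1})$ is a counterexample for each such order $r$.**

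***Index Terms*—Blind source separation (BSS), contrast function, Fisher information, Jensen's inequality, Rényi's entropy.**

## I. Introduction

In blind source separation (BSS), one observes $\mathbf X=\mathbf{AS}$, where $\mathbf S=[S_1,\ldots,S_K]^T$ has $K\ge2$ independent components and $\mathbf A$ is an unknown invertible matrix. The goal is a matrix $\mathbf B$ such that $\mathbf{BX}$ reproduces the sources up to order and scale. This matrix is usually sought by maximizing a criterion. Shannon's entropy provides a valid criterion when at most one source is Gaussian [3]. Rényi's entropy of order $r$ was later proposed as a substitute [4], [6], and a numerical study then cast doubt on it [7].

Pham, Vrins, and Verleysen [14] (see also [17]) confirmed the doubt. Their main result, Theorem 3 of [14], gives explicit ranges of $r$ for which the Rényi criteria fail on generalized Gaussian sources, and shows that these ranges cover every $r\in(0,\infty)$ other than 1. Their proof expands the entropy of a contaminated variable to first and second order. It uses differentiability lemmas from [13], and it assumes that derivatives and integrals may be interchanged.

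The purpose of this paper is to prove that theorem more simply, with no added hypothesis. To refute a criterion, it is enough to find one mixture that scores better than the sources, so an upper bound on the entropy suffices. Concavity provides such a bound without any differentiation of the output density.

Section II recalls the criteria. Section III states the bound and deduces the two general failure conditions of [14], with an explicit moment assumption when $r<1$. Section IV proves the main theorem, and Section V compares the argument with earlier work. The bound is proved in the Appendix.

## II. Separation Criteria Based on Rényi's Entropy

Throughout, $0<r<\infty$ and $r\ne1$. The Rényi entropy of a variable $X$ with density $p$ is

$$H_r(X)=\frac1{1-r}\log\int p^r .$$

It satisfies $H_r(\alpha X+\beta)=H_r(X)+\log|\alpha|$ for $\alpha\neq0$. The sources are assumed to have densities, finite entropies $H_r$, and finite variances. By rescaling the columns of $\mathbf A$, we may take these variances equal to 1. Two criteria are considered.

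- The *deflation* criterion, maximized over nonzero rows $\mathbf b$, is
$$G_r(\mathbf{bX})=\operatorname{var}^{1/2}(\mathbf{bX})\,e^{-H_r(\mathbf{bX})}. \tag{1}$$

- The *simultaneous* criterion, maximized over invertible matrices $\mathbf B$ with rows $\mathbf b_k$, is
$$C_r(\mathbf B)=\log|\det\mathbf B|-\sum_{k=1}^K H_r(\mathbf b_k\mathbf X). \tag{2}$$
In its *orthogonal version*, $\mathbf{BA}$ is required to be orthogonal.

Call $\mathbf b$ or $\mathbf B$ *nonmixing* if each output is a multiple of a single source. A *contrast function* must attain its global maximum, and attain it only at nonmixing points [3], [14]. A criterion is therefore not a contrast if some point scores strictly better than every nonmixing point.

Both criteria are unchanged when a row is rescaled, and $C_r$ is unchanged when the rows are permuted. Hence the nonmixing values of (1) are $G_r(S_1),\ldots,G_r(S_K)$, and the only nonmixing value of (2) is $C_r(\mathbf A^{-1})$.

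## III. Nonmixing Points That Are Not Local Maxima

### A. A One-Sided Entropy Bound

Let $X$ have density $p$, and put $u=p^{r/2}$. If $u$ is locally absolutely continuous and $u,u'\in L^2(\mathbb R)$, the $r$th Fisher information [14] of $X$ is

$$J_r(X)=r\,\frac{\int_{p>0}p^{r-2}(p')^2}{\int p^r}=\frac4r\,\frac{\int (u')^2}{\int u^2}>0. \tag{3}$$

Otherwise we set $J_r(X)=\infty$. The product $J_r(X)\operatorname{var}(X)$ is scale invariant. We write

$$\kappa_k=J_r(S_k)\operatorname{var}(S_k),\qquad M=\max(2,\,2/r).$$

*Lemma 1:* Let $X$ and $Z$ be independent, with $J_r(X)<\infty$ and $E|Z|^M<\infty$. Then, as $t\downarrow0$,

$$H_r(X+tZ)\le H_r(X)+\tfrac12\,t^2J_r(X)\operatorname{var}(Z)+o(t^2). \tag{4}$$

The proof is in the Appendix. In the rest of this section, the sources have finite moments of order $M$. For $r>1$, this just means finite variance.

### B. Deflation Approach

Suppose that $\kappa_i<1$, and take any $j\ne i$. By (4),

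$$\log\frac{G_r(S_i+tS_j)}{G_r(S_i)}\ \ge\ \tfrac12\log(1+t^2)-\tfrac12\kappa_it^2+o(t^2)=\tfrac12(1-\kappa_i)t^2+o(t^2).$$

This is positive for small $t>0$, which proves the following.

*Theorem 1:* Let the sources have finite moments of order $M$. If $\kappa_i<1$ for an index $i$ that maximizes $G_r(S_i)$, then $G_r$ is not a contrast function.

### C. Simultaneous Approach

Suppose that $\kappa_i\kappa_j<1$ for some $i\neq j$. Let $\mathbf W_t$ be the identity matrix with its block in rows and columns $i,j$ replaced by

$$\begin{bmatrix}1&t\sqrt{\kappa_j}\\-t\sqrt{\kappa_i}&1\end{bmatrix}.$$

Its determinant is $1+t^2\sqrt{\kappa_i\kappa_j}$. By (4), each of the two modified outputs gains at most $\frac12\kappa_i\kappa_jt^2+o(t^2)$ in entropy. Thus

$$C_r(\mathbf W_t\mathbf A^{-1})-C_r(\mathbf A^{-1})\ \ge\ \big(\sqrt{\kappa_i\kappa_j}-\kappa_i\kappa_j\big)t^2+o(t^2),$$

which is positive for small $t>0$. This gives the second condition.

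*Theorem 2:* Let the sources have finite moments of order $M$. If $\kappa_i\kappa_j<1$ for some $i\ne j$, then $C_r$ is not a contrast function.

When $\kappa_i=\kappa_j$, the rows of $\mathbf W_t$ are orthogonal. Normalizing them gives an orthogonal matrix and leaves the criterion unchanged.

*Corollary 1:* Let all sources be distributed as $S$, where $E|S|^M<\infty$ and $J_r(S)\operatorname{var}(S)<1$. Then none of $G_r$, $C_r$, and the orthogonal version of $C_r$ is a contrast function.

## IV. Results for Specific Source Densities

Let the sources share the generalized Gaussian density

$$p(s)\propto\exp\left(-\frac1a\left|\frac s\lambda\right|^a\right),\qquad a,\lambda>0. \tag{5}$$

All moments are finite. Near the origin, $|u'(s)|$ is of order $|s|^{a-1}$, so $J_r(S)$ is finite exactly when $a>1/2$. For such $a$, we may compute $\kappa=J_r(S)\operatorname{var}(S)$ with $p\propto e^{-|s|^a}$, by scale invariance. The formula

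$$\int_0^\infty s^\beta e^{-\rho s^a}\,ds=\frac1a\,\rho^{-(\beta+1)/a}\,\Gamma\!\left(\frac{\beta+1}a\right),\qquad \beta>-1,\ \rho>0,$$

gives

$$J_r(S)=r^{2/a-1}a^2\,\frac{\Gamma(2-1/a)}{\Gamma(1/a)},\qquad \operatorname{var}(S)=\frac{\Gamma(3/a)}{\Gamma(1/a)}.$$

With $h=2/a-1$ and $\nu=1+1/a$, their product takes the form

$$\kappa=r^h g(a),\qquad g(a)=a^2\,\frac{\Gamma(2-1/a)\,\Gamma(3/a)}{\Gamma(1/a)^2}=\frac{\Gamma(\nu-h)\,\Gamma(\nu+h)}{\Gamma(\nu)^2}. \tag{6}$$

As in [14], $g(a)$ is the ordinary Fisher information times the variance. Since $\log\Gamma$ is convex, $g(a)\ge1$, so the ranges below exclude $r=1$. For $a\le1/2$ we have $g(a)=\infty$, and the corresponding range is empty.

*Theorem 3:* Let $K\ge2$ independent sources share the density (5). None of $G_r$, $C_r$, and the orthogonal version of $C_r$ is a contrast function if

$$a<2\ \text{ and }\ 0<r<g(a)^{a/(a-2)},\qquad\text{or}\qquad a>2\ \text{ and }\ g(a)^{a/(a-2)}<r<\infty. \tag{7}$$

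Moreover, every $r\in(0,\infty)$ other than 1 satisfies (7) for some $a$.

*Proof:* The number $h$ has the sign of $2-a$, and $-1/h=a/(a-2)$. Thus (7) says that $\kappa=r^hg(a)<1$, and Corollary 1 gives the first assertion.

By (6), $\log g(a)$ is a symmetric second difference of $\log\Gamma$, with step $h$ and center $\nu=(3+h)/2$. Since $\log\Gamma$ is smooth near $3/2$,

$$\log\kappa=h\log r+O(h^2),\qquad h\to0.$$

This is negative when $h$ is small and has the sign opposite to that of $\log r$. □

For example, Laplace sources ($a=1$) have $g(1)=2$, so the criteria fail for $r<1/2$. The next remark is not needed for Theorem 3, but it makes the second assertion explicit.

*Remark 1 (One May Take $a=r+1$):* For $a\ge1$ we have $h^2\le1$, so $1-h^2y\ge(1-y)^{h^2}$ for $0\le y<1$. Euler's product for $\Gamma$, followed by telescoping, gives

$$g(a)=\prod_{n\ge0}\left(1-\frac{h^2}{(\nu+n)^2}\right)^{-1}\le\prod_{n\ge0}\left(1-\frac1{(\nu+n)^2}\right)^{-h^2}=\left(\frac{\nu}{\nu-1}\right)^{h^2}=(a+1)^{h^2}.$$

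For $a=r+1$ we have $h=(1-r)/(1+r)$, so $\kappa<1$ follows from

$$|r-1|\log(r+2)<(r+1)\,|\log r|.$$

If $r<1$, this holds because $1-r\le|\log r|$ and $\log(r+2)<r+1$. If $r>1$, it holds because $(r-1)\log(1+2/r)<2(1-1/r)\le2\log r$.

The triangular example of [14] is also covered, despite its corners and zeros. For $p(s)=\max(1-|s|,0)$ and $r>1$, we have $u'\in L^2$, and (3) gives $\kappa=r(r+1)/[6(r-1)]$. By Corollary 1, the criteria fail for $2<r<3$.

## V. Discussion and Comparison With Earlier Work

The three theorems, the quantity $J_r$, the use of the family (5), and the first expression for $g$ in (6) come from [14]. There, (4) is derived as an equality under regularity assumptions. The equality also appears as a generalized de Bruijn identity in [9]. It gives sufficient conditions for a local maximum as well, which are not part of the three theorems and are not reproved here.

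The present proof dispenses with the lemmas of [13], the score functions and stationarity analysis, the Hessian, and the Cramér–Rao inequality. It also leaves no interchange of limits as an assumption. This matters for Theorem 3 itself. The domination assumed in the Appendix of [14] implies $\int|p''|\,p^{r-1}<\infty$. That integral diverges for the density (5) when $1/2<a<1$, although the range (7) is then nonempty. Lemma 1 covers these densities because it never uses $p''$.

For $r<1$, the moment assumption in Theorems 1 and 2 takes the place of the domination assumptions of [14], and we do not claim that it follows from them. Section III uses only (4), so its deductions also apply whenever the expansion of [14] is valid. Some tail condition is needed for (4), as Remark 2 in the Appendix shows. Theorem 3 is unaffected, since its sources have all moments.

Superadditivity of $e^{2H_r}$ would imply the contrast property [12], and its failure has been studied separately. Two uniform variables give a counterexample for $r>3$ [1]. Bobkov and Marsiglietti [2] treat all $r>1$ by a Taylor expansion for a generalized Gaussian variable plus small Gaussian noise. The case $r<1$ is treated in [10] through the central limit theorem, and Wu and Yu [18] obtain failure for $r\neq1$ from sharp isoperimetric inequalities. These results do not supply the ranges (7) for sources sharing the density (5).

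The ingredients of the Appendix have classical origins. For Shannon's entropy, the Jensen gap (8) becomes the mutual information between $Z$ and $X+tZ$. Its connection with Fisher information for weak signals goes back at least to [8]; see also [15]. The tangent bound (9) is the analogue of bounding mutual information by the mean divergence from a reference output. Taken at $p$, it is a form of the Gibbs-type inequality for relative Rényi entropy [11]. The substitution $u=p^{r/2}$ is used in [2] and [18], and controlling difference quotients by a maximal function is standard for Sobolev functions [5]. The step we have not seen elsewhere is to keep the tangent point above a floor proportional to $t$. This lets one estimate handle both $r<1$ and $r>1$, as well as the tails and zeros of $p$.

## VI. Conclusion

For each finite order $r>0$ other than 1, the Rényi criteria prefer a mixture to the true sources for some generalized Gaussian density, for instance the one with shape $a=r+1$. This fact and the full ranges of [14] follow from a one-sided entropy bound and a Gamma integral. The bound itself rests on concavity and dominated convergence.

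## Appendix

We prove Lemma 1. Put $m=2/r$, so that $p=u^m$ and $p^r=u^2$. By translation invariance, we may assume that $EZ=0$.

### A. Difference Quotients

Define

$$L(x)=\sup_{y\ne x}\frac{|u(y)-u(x)|}{|y-x|}.$$

This is positive everywhere because $u$ is not constant. It also belongs to $L^2$. Indeed, the Hardy–Littlewood theorem [16, Ch. I] states that if $f\in L^2(\mathbb R)$, then $f^*(x)=\sup_{\rho>0}(2\rho)^{-1}\int_{x-\rho}^{x+\rho}|f|$ belongs to $L^2(\mathbb R)$, and $L\le2(u')^*$.

For Theorem 3 even this citation can be avoided. Take the density (5) with $a>1/2$. Then $L(x)=O(1/|x|)$ at infinity: use the boundedness of $u$ when $|y-x|\ge|x|/2$, and the mean value theorem otherwise. If $a\ge1$, then $u$ is Lipschitz and $L$ is bounded. If $a<1$, the inequality $\big||y|^a-|x|^a\big|\le|x|^{a-1}|y-x|$ gives $L(x)=O(|x|^{a-1})$. In both cases $L\in L^2$.

### B. The Tangent Bound

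Let $U=u(x-tZ)$. The density of $X+tZ$ is $q_t(x)=E(U^m)$, and $\int E(U^2)\,dx=\int p^r$ by translation invariance of the integral. Therefore

$$\Delta_t:=\frac{\int q_t^r-\int p^r}{1-r}=\int\frac{[E(U^m)]^r-E(U^2)}{1-r}\,dx. \tag{8}$$

The function $y\mapsto y^r/(1-r)$ is concave, both for $r<1$ and for $r>1$. The integrand in (8) is thus nonnegative by Jensen's inequality. Bounding the same function by its tangent at $y=c^m$ gives, for every $c>0$,

$$\frac{[E(U^m)]^r-E(U^2)}{1-r}\le E\big[c^2\psi(U/c)\big],\qquad \psi(s)=\frac{1-r+rs^m-s^2}{1-r}. \tag{9}$$

Here $\psi(0)=1$, $\psi(1)=\psi'(1)=0$, and $\psi''(1)=2m$. Hence $\psi(s)/(s-1)^2$ extends continuously to $[0,\infty)$, with value $m$ at $s=1$. Since $\psi(s)=O(s^M)$ at infinity, there is a constant $D$ such that

$$|\psi(s)|\le D\,(s-1)^2(1+s)^{M-2},\qquad s\ge0. \tag{10}$$

### C. Passage to the Limit

Discard the null set of points $x$ at which $L$ is infinite or $u$ is not differentiable. Fix $\delta\in(0,1]$, and apply (9) with

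$$c=\max\{u(x),\ \delta tL(x)\}.$$

Since $|U-u(x)|\le tL(x)|Z|$, we have

$$|U-c|\le tL(x)(1+|Z|),\qquad U/c\le1+|Z|/\delta.$$

By (10),

$$t^{-2}c^2\,|\psi(U/c)|\le D\,L(x)^2\,(1+|Z|)^2\,(2+|Z|/\delta)^{M-2}.$$

The right-hand side does not depend on $t$. It is integrable in $(x,Z)$ because $L\in L^2$ and $E|Z|^M<\infty$.

The limit of $t^{-2}c^2\psi(U/c)$ as $t\downarrow0$ is found in two cases.

- If $u(x)>0$, then $c=u(x)$ for small $t$, so $U/c\to1$ and $(U-c)/t\to-Zu'(x)$. The limit is $mZ^2u'(x)^2$.
- If $u(x)=0$, then $u'(x)=0$ because $u\ge0$. Thus $U=o(t)$, while $c=\delta tL(x)$. The limit is $\delta^2L(x)^2$.

Dominated convergence, together with (8) and (9), now gives

$$\limsup_{t\downarrow0}\frac{\Delta_t}{t^2}\le m\operatorname{var}(Z)\int(u')^2+\delta^2\int L^2 .$$

Let $\delta\downarrow0$. By (3), $m\int(u')^2=\frac12J_r(X)\int p^r$, so $\varepsilon_t=\Delta_t/\int p^r$ satisfies

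$$0\le\varepsilon_t\le\tfrac12t^2J_r(X)\operatorname{var}(Z)+o(t^2).$$

Finally,

$$H_r(X+tZ)-H_r(X)=\frac{\log[1+(1-r)\varepsilon_t]}{1-r}=\varepsilon_t+O(t^4),$$

which proves (4). □

*Remark 2:* For $r<1$, the moment order $2/r$ in Lemma 1 cannot be lowered. Let $X$ be supported in $[-1,1]$, with $J_r(X)<\infty$. Let $Z$ have density proportional to $|z|^{-1-\alpha}$ on $|z|\ge1$, where $2<\alpha<2/r$. Uniformly for $x\in[2,3]$, both $E(U^m)$ and $E(U^2)$ are of exact order $t^\alpha$. The integrand in (8) is nonnegative everywhere, so $\Delta_t$ is at least a positive constant times $t^{\alpha r}$ for small $t$. Since $\alpha r<2$, (4) fails.
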